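# A phase transition in the precision parameter for Dirichlet process density estimates from binomial data

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Binomial mixture; Dirichlet process; minimax rate; orthogonal polynomials; posterior inconsistency; precision parameter.

*MSC 2020:* Primary 62G20; secondary 62C10, 62G07.

*Abstract:* When the success probabilities of binomial data are modelled by a Dirichlet process (DP), the posterior mean of their density tends to show sharp peaks. These are usually attributed to the discreteness of the DP. We show that they are governed by the precision parameter $M$, and we find the critical exponent. We consider $n$ counts with $N$ trials each, where $n^{\epsilon}\le N\le n^{2/3-\epsilon}$, and positive Lipschitz true and base densities. If $M$, or the support of its prior, lies in $[\epsilon,N^{1/2-\epsilon}]$, then the $L_1$ error of the estimate tends to 2, the largest possible value. The estimate collapses onto $(1/2+o(1))\{N\log(n/\sqrt N)\}^{1/2}$ spikes of vanishing total width. If instead $\sqrt N(\log n)^{3/2}\ll M\le n^{2/3}$, the estimate is consistent, even in Kullback–Leibler divergence. With $M=\sqrt n$ and a smooth positive base density, it attains the minimax $L_1$ rate $(N\log n)^{-s/2}$ over $s$-Hölder densities bounded away from zero, provided that also $N\le n^{1/(2s+1)-\epsilon}$.

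## 1. INTRODUCTION

Consider $n$ binomial counts whose success probabilities are drawn from an unknown population. The classical nonparametric Bayes model for such data is

$$
\begin{aligned}
y_i\mid\theta_i&\sim\text{Binom}(N,\theta_i),\quad i=1,\ldots,n,\\
\theta_i\mid F&\overset{i.i.d.}{\sim}F,\\
F&\sim\mathcal D(MF_0),
\end{aligned}\tag{1}
$$

where $\mathcal D(MF_0)$ is the Dirichlet process (DP) with precision $M$ and base distribution $F_0$ (Ferguson, 1973; Antoniak, 1974). The population is estimated by the predictive density of a new probability $\theta_{n+1}$, called the Dirichlet density estimate. It has long been observed that this estimate has sharp peaks (Berry & Christensen, 1979; Liu, 1996).

The peaks led Zhang & Liu (2012) to replace the DP by the Bernstein–Dirichlet process of Petrone (1999). They proved posterior consistency for that prior when $N\asymp n^u$ with $u<1/8$, and found in simulations that it gives much better density estimates than the DP. Their comparison leaves two basic questions open. Do the peaks vanish as the data accumulate? If they do not, is a smooth prior needed to remove them?

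Existing theory does not answer these questions. Results for DP mixtures mainly concern the distribution of the observations (Ghosal & van der Vaart, 2001) or the mixing measure in weak metrics (Nguyen, 2013; see also Ascolani, 2026), and neither can detect narrow peaks. On the frequentist side, Tian, Kong, & Valiant (2017) and Vinayak et al. (2019) obtained Wasserstein rates for binomial mixtures. Lee, Baćak, & Kennedy (2025) studied kernel estimators of a smooth mixing density. Lee & Kennedy (2026) found the pointwise minimax rate, which is $(N\log n)^{-s/2}$ for moderate polynomial growth of $N$, and attained it with a regularized series estimator.

This paper answers both questions when $n^\epsilon\le N\le n^{2/3-\epsilon}$ and the true and base densities are positive and Lipschitz. There is a phase transition at $M=N^{1/2+o(1)}$. Below it, the peaks absorb all the mass, so that the estimate is asymptotically singular to the truth, and we determine their number. Above it, up to $M=n^{2/3}$, the estimate is consistent. For twice differentiable densities and $N\asymp n^u$ with $u<1/5$, the choice $M=\sqrt n$ is even minimax optimal.

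The proof for small $M$ uses the matrix model of Killip & Nenciu (2004) for the Jacobi ensemble. Nakano, Trinh, & Trinh (2026) showed that spectral measures of the classical ensembles converge at high temperature to DPs with particular base measures. We use a version of this link for general base measures. The proof for large $M$ uses the identity of Cifarelli & Regazzini (1990) through an entropy inequality. That inequality is a finite-$M$ form of the large deviation bound of Lynch & Sethuraman (1987), and it is dual to a bound of Perrault et al. (2024).

Section 2 describes the posterior and the information carried by the counts. Section 3 states the two main theorems. Section 4 draws the consequences for the choice of $M$, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2. POSTERIOR OF THE HIERARCHICAL BAYES MODEL WITH A DP PRIOR

Throughout, the data are generated with $\theta_i$ i.i.d. from a distribution $P_0$ with density $p_0$, and $F_0$ has density $f_0$. Write $\Pi_M=\mathcal D(MF_0)$. The predictive distribution under (1) is

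$$
\bar F=E(F\mid\mathbf y_n)=\frac{MF_0+\sum_{i=1}^n[\theta_i\mid\mathbf y_n]}{M+n},
$$

where $[\theta_i\mid\mathbf y_n]$ is the posterior distribution of $\theta_i$. The density of $\bar F$ is the Dirichlet density estimate $\hat f_M$. Each $[\theta_i\mid\mathbf y_n]$ is a finite mixture of densities proportional to $f_0(\theta)\theta^a(1-\theta)^b$ with integers $a,b\ge0$. Hence $\hat f_M/f_0$ is a strictly positive polynomial on $[0,1]$. When $M$ has a prior, the estimate $\hat f$ is the posterior average of $\hat f_M$.

For a distribution $F$ on $[0,1]$, let

$$
q_F(y)=(N+1)\int\binom Ny\theta^y(1-\theta)^{N-y}\,\mathrm dF(\theta),\qquad q_0=q_{P_0}.
$$

Then $\min p_0\le q_0\le\max p_0$. Functions on $\{0,\ldots,N\}$ carry the inner product $\langle a,b\rangle=(N+1)^{-1}\sum_ya(y)b(y)$ and the associated norm $\|\cdot\|$. The Hellinger distance between the count distributions is $H(F)=\|\sqrt{q_F}-\sqrt{q_0}\|$.

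Let $\phi_j$ be the orthonormal Legendre polynomials on $[0,1]$, so that $|\phi_j|\le\sqrt{2j+1}$, and put $c_j(F)=\int\phi_j\,\mathrm dF$. The binomial kernel has the singular value decomposition

$$
q_F=\sum_{j=0}^N\lambda_jc_j(F)\chi_j,\qquad \lambda_j^2=\prod_{i=1}^{j}\frac{N+1-i}{N+1+i},\tag{2}
$$

where the $\chi_j$ are the orthonormal Hahn polynomials (Derriennic, 1981; Lee & Kennedy, 2026). Since $\lambda_j^2\approx e^{-j^2/N}$, the data resolve about

$$
K=\{N\log(n/\sqrt N)\}^{1/2}
$$

Legendre coefficients.

## 3. INCONSISTENCY AND CONSISTENCY OF THE DIRICHLET DENSITY ESTIMATE

Let $\epsilon>0$ be a small fixed number. All limits are taken as $n\to\infty$.

**Theorem 1.** *Suppose (i) $n^\epsilon\le N\le n^{2/3-\epsilon}$; (ii) $p_0$ and $f_0$ are Lipschitz and strictly positive on $[0,1]$; and (iii) $M$ has a prior, possibly degenerate and possibly depending on $n$, that is supported on $[\epsilon,N^{1/2-\epsilon}]$. Then the following hold.*

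*(a) $\|\hat f-p_0\|_1\to2$ in probability.*

*(b) With probability tending to one, $\hat f$ puts mass $1-o(1)$ on a union of at most $(1/2+o(1))K$ intervals of total length $o(1)$.*

*(c) For every $\eta\in(0,1/2)$ there is a $\zeta>0$ such that, with probability tending to one, $\hat f$ puts mass at most $1-\zeta$ on every union of at most $(1/2-\eta)K$ intervals of total length at most $\zeta$.*

*(d) The posterior probability of $\{H(F)>(K/n)^{1/2}\log\log n\}$ tends to zero in probability.*

Condition (iii) allows any fixed $M$. It also allows the uniform prior on $\{0.1,0.2,\ldots,10\}$ used by Zhang & Liu (2012). Condition (ii) allows $f_0=p_0$, so centring the prior at the truth does not help. Parts (b) and (c) say that the number of spikes is asymptotic to $K/2$. By (d), the counts themselves are fitted very well.

Discreteness of the posterior draws does not explain the theorem, since an average of discrete distributions can be flat. The proof rests on two further facts. First, a posterior draw behaves like a quadrature rule that matches about $K$ moments with almost the smallest possible number of nodes. Second, the positions of these nodes are encoded in Legendre coefficients that the data still determine. Posterior draws therefore place their nodes at the same positions, and averaging does not smooth them.

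For the second theorem, let $\mathrm{KL}(p_1,p_2)=\int p_1\log(p_1/p_2)$.

**Definition 1.** *For $s>0$ and $B>1$, the class $\mathcal H(s,B)$ consists of the densities $p\ge1/B$ on $[0,1]$ whose derivatives of orders $0,\ldots,\lceil s\rceil-1$ are bounded by $B$, the last of these being Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $B$.*

**Theorem 2.** *Suppose (i) $n^\epsilon\le N\le n^{2/3-\epsilon}$; and (ii) $p_0,f_0\in\mathcal H(s,B)$. Then there are constants $c,C>0$, depending only on $(\epsilon,s,B)$, such that for large $n$, with probability at least $1-\exp(-n^c)$,*

$$
\tfrac12\|\hat f_M-p_0\|_1^2\le\mathrm{KL}(p_0,\hat f_M)\le C\left\{(N\log n)^{-s}+\frac{\sqrt N(\log n)^{3/2}}{M}+\frac Mn\right\}\tag{3}
$$

*simultaneously for all $M\in[\epsilon,n^{2/3}]$.*

The first term in (3) accounts for the features of $p_0$ that the counts cannot resolve. The second bounds the contribution of the peaks, and the third the shrinkage toward $f_0$. Because (3) holds simultaneously in $M$, it applies to a data-dependent choice of $M$ in the stated range. By convexity it also applies to a prior on that range, with the right side maximized over the support of the prior.

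## 4. CHOOSING THE HYPER-PARAMETER $M$

Together, the two theorems identify the critical exponent.

**Corollary 1.** *Suppose (i) $N\asymp n^u$ with $0<u<2/3$; (ii) $p_0$ and $f_0$ are Lipschitz and strictly positive on $[0,1]$; and (iii) $M=N^\kappa$. Then, in probability,*

$$
\|\hat f_M-p_0\|_1\to\begin{cases}2,&0\le\kappa<1/2,\\0,&1/2<\kappa\le1.\end{cases}
$$

Further above the threshold, the first term in (3) dominates, and this term cannot be improved.

**Corollary 2.** *Suppose (i) $n^\epsilon\le N\le n^{\min\{2/3,\,1/(2s+1)\}-\epsilon}$; (ii) $f_0\in\mathcal H(s,B)$; and (iii) $M=\sqrt n$. Then*

$$
\sup_{p_0\in\mathcal H(s,B)}E\|\hat f_M-p_0\|_1\asymp\inf_{\hat p}\sup_{p_0\in\mathcal H(s,B)}E\|\hat p-p_0\|_1\asymp(N\log n)^{-s/2},
$$

*where the infimum is over all estimators.*

With a uniform base distribution, this prior does not depend on $s$. For $s=2$, Condition (i) contains the whole range $N\asymp n^u$, $0<u<1/8$, of Theorem 2 of Zhang & Liu (2012). In that range, the DP with their prior on $M$ has the worst possible $L_1$ error, whereas the DP with $M=\sqrt n$ has the best possible rate.

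## 5. DISCUSSION

In the range studied here, the peaks of the Dirichlet density estimate are not a small-sample effect. When $M$ is bounded, they take over the estimate as the data accumulate. This supports the preference of Zhang & Liu (2012) for a smooth prior over the DP as they tuned it. A smooth prior is nevertheless not needed for a good point estimate. It is enough to let $M$ grow somewhat faster than $\sqrt N$.

Several cases are not settled. We have not located the transition within the window between $N^{1/2-o(1)}$ and $\sqrt N(\log n)^{3/2}$. Priors on $M$ with unbounded support and the maximum likelihood choice of Liu (1996) are not covered. Nor are unequal numbers of trials, or designs with $N$ comparable to $n$. Finally, the proof of Theorem 1(a) gives only a very slow rate of convergence, so it does not predict the error at a particular sample size.

## BIBLIOGRAPHY

Antoniak, C. E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *The Annals of Statistics*, 2, 1152–1174.

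Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Berry, D. A. & Christensen, R. (1979). Empirical Bayes estimation of a binomial parameter via mixtures of Dirichlet processes. *The Annals of Statistics*, 7, 558–568.

Cifarelli, D. M. & Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. *The Annals of Statistics*, 18, 429–442.

Derriennic, M. M. (1981). Sur l'approximation de fonctions intégrables sur [0, 1] par des polynômes de Bernstein modifiés. *Journal of Approximation Theory*, 31, 325–343.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *The Annals of Statistics*, 1, 209–230.

Ghosal, S. & van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *The Annals of Statistics*, 29, 1233–1263.

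Killip, R. & Nenciu, I. (2004). Matrix models for circular ensembles. *International Mathematics Research Notices*, 2004, 2665–2701.

Lee, J., Baćak, V., & Kennedy, E. H. (2025). Learning smooth populations of parameters with trial heterogeneity. arXiv:2507.23140.

Lee, J. & Kennedy, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Liu, J. S. (1996). Nonparametric hierarchical Bayes via sequential imputations. *The Annals of Statistics*, 24, 911–930.

Lynch, J. & Sethuraman, J. (1987). Large deviations for processes with independent increments. *The Annals of Probability*, 15, 610–627.

Messer, J. & Spohn, H. (1982). Statistical mechanics of the isothermal Lane–Emden equation. *Journal of Statistical Physics*, 29, 561–578.

Nakano, F., Trinh, H. D., & Trinh, K. D. (2026). The spectral measures of random Jacobi matrices related to beta ensembles at high temperature and Dirichlet processes. arXiv:2601.13674.

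Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. *The Annals of Statistics*, 41, 370–400.

Perrault, P., et al. (2024). A new bound on the cumulant generating function of Dirichlet processes. arXiv preprint.

Petrone, S. (1999). Random Bernstein polynomials. *Scandinavian Journal of Statistics*, 26, 373–393.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statistica Sinica*, 4, 639–650.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62, 626–633.

Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle*, Parts 1 and 2. American Mathematical Society, Providence.

Tian, K., Kong, W., & Valiant, G. (2017). Learning populations of parameters. *Advances in Neural Information Processing Systems*, 30.

Tsilevich, N., Vershik, A., & Yor, M. (2001). An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. *Journal of Functional Analysis*, 185, 274–296.

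Vinayak, R. K., Kong, W., Valiant, G., & Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *Proceedings of the 36th International Conference on Machine Learning*.

Zhang, T. & Liu, J. S. (2012). Nonparametric hierarchical Bayes analysis of binomial data via Bernstein polynomial priors. *The Canadian Journal of Statistics*, 40, 328–344.

## APPENDIX

Throughout, $n$ is large and $n^\epsilon\le N\le n^{2/3-\epsilon}$. Positive constants $c,C$ may change from line to line and never depend on $M$. In Sections A.1 and A.2 they depend only on $(\epsilon,s,B)$. We write $a\lesssim b$ for $a\le Cb$, and $\|\cdot\|_2$ for the norm of $L_2[0,1]$. Put

$$
\delta_n=(K/n)^{1/2},\qquad W=K/\log n\asymp N/K,\qquad \omega=\log\log\log n .
$$

Then $\sqrt N\delta_n\le n^{-c}$. By (2),

$$
\log\lambda_j=-\sum_{i=1}^j\operatorname{artanh}\frac{i}{N+1}\le-\frac{j^2}{2(N+1)}.\tag{4}
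$$

We can therefore fix an integer $D\asymp K$ with $\sum_{j>D}(2j+1)\lambda_j^2\le n^{-8}$. Since $\|a\|_\infty\le\sqrt{N+1}\,\|a\|$, we also have

$$
\|q_F-q_0\|\lesssim H(F)+\sqrt N\,H(F)^2.\tag{5}
$$

### A.1. The likelihood

Let $\ell(F)=\sum_i\log\{q_F(y_i)/q_0(y_i)\}$.

**Lemma 1.** *There is an event $\Omega$ of probability at least $1-\exp(-n^c)$ on which $\ell(F)\le CK-nH(F)^2/4$ for every $F$. On $\Omega$, for each fixed $A$, we also have $\ell(F)\ge-C_AK$ whenever $\|q_F-q_0\|\le A\delta_n$.*

*Proof.* Let $\mathbb P_n$ denote the empirical average. Define $\Omega$ by two requirements:

1. Every $y$ has empirical frequency between one half and twice its probability.
2. $|\mathbb P_n(a/q_0)|\le C\delta_n\|a\|$ for all $a$ in the span of $\chi_1,\ldots,\chi_D$.

The first holds with the stated probability by Chernoff's bound, because every expected count is at least $cn^{1/3}$. For the second, take $\|a\|=1$. Then $a/q_0$ has mean zero, bounded variance and supremum $O(\sqrt N)$. Apply Bernstein's inequality on a $1/2$-net of the unit sphere with at most $5^D$ points, using $\sqrt N\delta_n\to0$.

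Put $v=q_F/q_0-1$. On $\Omega$, the choice of $D$ gives $n|\mathbb P_nv|\le Cn\delta_n\|q_F-q_0\|+1$. From $\log(1+v)\le v-(\sqrt{1+v}-1)^2$ and (5),

$$
\ell(F)\le Cn\delta_n\{H(F)+\sqrt NH(F)^2\}+1-nH(F)^2/2\le CK-nH(F)^2/4 .
$$

If $\|q_F-q_0\|\le A\delta_n$, then $\|v\|_\infty\le1/2$, and $\log(1+v)\ge v-v^2$ gives the lower bound. ■

### A.2. Proofs for large $M$

Write $\mathrm{KL}_0=\mathrm{KL}(f_0,p_0)$. It is essential in the next lemma that $M\,\mathrm{KL}_0$ appears with coefficient one.

**Lemma 2.** *For $\epsilon\le M\le n$, $\ \Pi_M(\|q_F-q_0\|\le\delta_n)\ge\exp(-M\,\mathrm{KL}_0-CK\log n)$.*

*Proof.* Write $F=\Gamma/|\Gamma|$, where $\Gamma$ is a gamma process with shape measure $MF_0$ and $|\cdot|$ denotes total mass. Let $h$ be a fixed function bounded away from zero and infinity. The Laplace functional of $\Gamma$ gives the change of measure (Tsilevich, Vershik, & Yor, 2001)

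$$
E\Psi(\Gamma)=E\Big[\Psi(\Gamma/h)\exp\Big\{|\Gamma|-|\Gamma/h|-M\int\log h\,\mathrm dF_0\Big\}\Big],\qquad\Psi\ge0.\tag{6}
$$

Given $\Gamma$, maximize $\int\log h\,\mathrm d\Gamma-M\int h\,\mathrm dP_0$ over polynomials $h$ of degree at most $D$ with $h\ge1/n$ on $[0,1]$. The maximum exists. By the Kuhn–Tucker conditions and Carathéodory's theorem, there is a measure $\nu\ge0$ with at most $D+1$ atoms, all in $\{h=1/n\}$, such that

$$
\int Q\,\mathrm d(\Gamma/h+\nu)=M\int Q\,\mathrm dP_0\qquad\text{whenever }\deg Q\le D.
$$

Taking $Q=1$ gives $|\nu|\le M$. Taking $Q=h$ gives $\int h\,\mathrm dP_0\le3$ on the event $\{|\Gamma|\le2M\}$, which has probability at least $1/2$. On this event, $(h,\nu)$ is described by $3(D+1)$ numbers of size $O(n)$: the Legendre coefficients of $h$, and the locations and weights of $\nu$.

Let $\mathcal T(\rho)$ be the set of measures $G$ with $|\int\phi_j\,\mathrm d(G-MP_0)|\le\rho$ for $0\le j\le D$. Among the pairs $(h,\nu)$ that occur on $\{|\Gamma|\le2M\}$, choose a net of mesh $n^{-C}$ with at most $n^{CD}$ elements. Every $\Gamma$ with $|\Gamma|\le2M$ satisfies $\Gamma/h+\nu\in\mathcal T(n^{-3})$ for some pair in the net. Hence there is a nonrandom pair $(h,\nu)$ for which this inclusion has probability at least $n^{-CD}$.

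When the inclusion holds, testing it against $1$ and $h$ gives

$$
|\Gamma/h|\le M-|\nu|+1,\qquad|\Gamma|\ge M\int h\,\mathrm dP_0-2.
$$

Also $\int\log h\,\mathrm dF_0\le\mathrm{KL}_0+\int h\,\mathrm dP_0-1$, by $\log x\le x-1$ at $x=hp_0/f_0$. Substituting these three bounds in (6) yields

$$
\Pr\{\Gamma+\nu\in\mathcal T(n^{-3})\}\ge n^{-CD}\exp(|\nu|-M\,\mathrm{KL}_0-3).\tag{7}
$$

It remains to absorb $\nu$ into $\Gamma$. Replace each atom $w\delta_x$ of $\nu$ by an independent $w'\delta_{x'}$, with $(w',x')$ uniform on a square in $[0,\infty)\times[0,1]$ of side $n^{-C}$ that contains $(w,x)$. The perturbed sum lies in $\mathcal T(2n^{-3})$. The atoms of $\Gamma$ form a Poisson process with intensity $Mw^{-1}e^{-w}f_0(x)\,\mathrm dw\,\mathrm dx$. Mecke's formula therefore gives

$$
E\Psi(\Gamma+w'\delta_{x'})\le n^Ce^{w}\,E\{\Psi(\Gamma)|\Gamma|/M\}\le 2n^Ce^wE\Psi(\Gamma)
$$

for every $\Psi\ge0$ that vanishes on measures of mass above $2M$. Apply this once for each atom. The factor $e^{|\nu|}$ in (7) cancels, and we obtain $\Pr\{\Gamma\in\mathcal T(2n^{-3})\}\ge n^{-CD}e^{-M\mathrm{KL}_0}$. On this event $\|q_F-q_0\|\le\delta_n$, by (2) and the choice of $D$. ■

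*Proof of Theorem 2.* Work on $\Omega$, which does not depend on $M$. Let $\Pi^*$ be the posterior and $\bar H=H(\bar F)$. By Lemmas 1 and 2 and the convexity of $H^2$,

$$
\mathrm{KL}(\Pi^*,\Pi_M)=\int\ell\,\mathrm d\Pi^*-\log\int e^\ell\,\mathrm d\Pi_M\le M\,\mathrm{KL}_0+CK\log n-n\bar H^2/4.\tag{8}
$$

For $h$ bounded away from zero and infinity, the Cifarelli–Regazzini identity states that

$$
\int\Big(\int h\,\mathrm dF\Big)^{-M}\mathrm d\Pi_M(F)=\exp\Big(-M\int\log h\,\mathrm dF_0\Big).
$$

Take $h=f_0/\hat f_M$, so that $\int h\,\mathrm d\bar F=1$. Jensen's inequality and the variational formula for relative entropy give

$$
0\le-M\int\log\Big(\int h\,\mathrm dF\Big)\mathrm d\Pi^*(F)\le\mathrm{KL}(\Pi^*,\Pi_M)-M\,\mathrm{KL}(f_0,\hat f_M).\tag{9}
$$

Put $\varrho=f_0/p_0$, which is $s$-Hölder and bounded away from zero. Since $p_0\log(p_0/\hat f_M)-p_0+\hat f_M\ge0$ pointwise,

$$
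\mathrm{KL}(f_0,\hat f_M)-\mathrm{KL}_0=\int\varrho\,p_0\log\frac{p_0}{\hat f_M}\ge c\,\mathrm{KL}(p_0,\hat f_M)-\int\varrho\,(\hat f_M-p_0).
$$

Together with (8) and (9), this gives

$$
c\,\mathrm{KL}(p_0,\hat f_M)\le\frac{CK\log n}{M}-\frac{n\bar H^2}{4M}+\int\varrho\,(\hat f_M-p_0).\tag{10}
$$

Take $m=\lfloor c_1K\rfloor$, with $c_1$ so small that $\lambda_m^{-2}\le N^s$. This is possible by (4), since $N\ge n^\epsilon$. Jackson's theorem provides $Q=\sum_{j\le m}a_j\phi_j$ with $\|Q-\varrho\|_\infty\lesssim K^{-s}$. The same theorem at degree $\lfloor\sqrt N\rfloor$ shows that $\sum_{j>\sqrt N}a_j^2\lesssim N^{-s}$. As $\lambda_j\ge c$ for $j\le\sqrt N$, it follows that $\sum_ja_j^2/\lambda_j^2\lesssim1$. By (2), the Cauchy–Schwarz inequality and (5),

$$
\int\varrho\,(\hat f_M-p_0)\lesssim K^{-s}\|\hat f_M-p_0\|_1+\bar H+\sqrt N\bar H^2 .
$$

Because $\sqrt N=o(n/M)$, the terms involving $\bar H$ in (10) add up to at most $CM/n$. Pinsker's inequality then gives (3). ■

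*Proof of Corollary 2.* The upper bound follows from (3), since the $L_1$ loss is at most 2.

For the lower bound, take $2D+2$ disjoint translates $b_i$ of a smooth bump, rescaled to have height one and width $1/(2D+2)$. Consider the polytope of vectors $a\in[-1,1]^{2D+2}$ for which $\sum_ia_ib_i$ is orthogonal to all polynomials of degree at most $D$. A vertex has at least $D+1$ coordinates equal to $\pm1$. For such a vertex and small $c$, the densities $p_\pm=1\pm cD^{-s}\sum_ia_ib_i$ belong to $\mathcal H(s,B)$ and satisfy $\|p_+-p_-\|_1\gtrsim D^{-s}$. By the choice of $D$, the two laws of the sample are at total variation distance $O(n^{-3})$. Le Cam's two-point bound completes the proof. ■

### A.3. The DP in Verblunsky coordinates

From now on, $p_0$ and $f_0$ are as in Theorem 1. Let $k=2d$ be the largest even integer with $\lambda_k\ge\delta_n$. By (4), $k/K\to1$, $\lambda_k\asymp\delta_n$, and

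$$
e^{c(m-j)/W}\le\lambda_j/\lambda_m\le e^{C(m-j)/W}\qquad(0\le j\le m,\ k\le m\le2k).\tag{11}
$$

Put $x=(1+\cos t)/2$ and $z=e^{it}$. This identifies a distribution $F$ on $[0,1]$ with a symmetric distribution on the unit circle, which we also denote by $F$. Polynomials in $x$ become even trigonometric polynomials of the same degree. Let $\sigma$ be the uniform distribution on the circle. Then $P_0$ has $\sigma$-density $w_0=(\pi/2)\,p_0(x)|\sin t|$. Let $G(F)$ be the Gram matrix of $1,z,\ldots,z^k$ in $L_2(F)$.

We use the following classical facts (Simon, 2005, Chapters 1–3 and 13; Killip & Nenciu, 2004, Section 2).

**(O1)** The monic orthogonal polynomials in $z$ satisfy $\Phi_{j+1}=z\Phi_j-\alpha_j\Phi_j^*$, where $\Phi_j^*(z)=z^j\Phi_j(1/z)$. The Verblunsky coefficients $\alpha_j\in(-1,1)$ parametrize the symmetric distributions. The sequence terminates with $|\alpha_{l-1}|=1$ exactly when $F$ has $l$ atoms on the circle.

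**(O2)** We have $\Delta_j:=\int|\Phi_j|^2\mathrm dF=\prod_{i<j}(1-\alpha_i^2)$ and $\det G(F)=\Delta_0\cdots\Delta_k$. The function $\Delta_j/|\Phi_j|^2$ is a $\sigma$-density, and $\Phi_j/\Phi_j^*$ is a finite Blaschke product. If $F$ has $\sigma$-density $w$, then $\Delta_j\ge\exp\int\log w\,\mathrm d\sigma$.

**(O3)** The moment $\int z^{j+1}\mathrm dF$ equals $\alpha_j\Delta_j$ plus a function of $\alpha_0,\ldots,\alpha_{j-1}$.

**(O4)** For $|z|<1$, let $Y_F(z)=\int(1-ze^{-it})^{-1}\mathrm dF$ and $u_F=1-1/Y_F$. Then $\operatorname{Re}Y_F>1/2$, $|u_F|<1$ and $u_F(0)=0$. If $F_1$ has coefficients $\alpha_1,\alpha_2,\ldots$, then $u_F=z(\alpha_0+u_{F_1})/(1+\alpha_0u_{F_1})$. If $F$ has $l$ atoms on the circle, $u_F$ is a Blaschke product of degree $l$. A finite Blaschke product that vanishes at $0$ preserves $\sigma$.

**(O5)** Let $x_1,\ldots,x_d$ be the zeros of the $d$th orthogonal polynomial of $F$ in $x$, and put $L(x)=4^d\prod_i(x-x_i)$. Then $z^dL=z\Phi_{k-1}+\Phi_{k-1}^*$.

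Let $F'$ be the distribution with coefficients $\alpha_k,\alpha_{k+1},\ldots$. We call it the *tail* of $F$.

**(O6)** In the Jacobi matrix of $F$, the coefficient $\alpha_{k-1}$ enters only row and column $d+1$. Replacing it by $-1$ gives the direct sum of a matrix with eigenvalues $x_1,\ldots,x_d$ and the Jacobi matrix of $F'$. This can be read from equations (1.12) and (1.13) of Killip & Nenciu (2004).

Define $U(x)=\int\log|x-x'|\,\mathrm dF_0(x')$ and $V=2MU-\log f_0$. The derivative of $U$ is a Hilbert transform of $f_0\in L_2$. Hence $V$ is continuous, with total variation at most $C(1+M)$.

**Lemma 3.** *Let $g$ be the probability density on $(-1,1)^k$ proportional to*

$$
\Delta_k^M\prod_{j<k,\ j\text{ odd}}\frac{1-\alpha_j}{1+\alpha_j}\ \exp\Big\{-\sum_{i=1}^dV(x_i)\Big\}.
$$

*Under $\Pi_M$, the joint law of $(\alpha_0,\ldots,\alpha_{k-1})$ and $F'$ lies between $e^{-C(1+M)}$ and $e^{C(1+M)}$ times $g(\alpha)\,\mathrm d\alpha\otimes\Pi_M$.*

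*Proof.* Fix $k$ and $M$, let $T\to\infty$, and put $\gamma=M/T$. For $l\in\{T,T-d\}$, let $\mathcal Q_l$ be the law of $\sum_{i\le l}w_i\delta_{\xi_i}$. Here $w\sim\text{Dir}(\gamma,\ldots,\gamma)$, and independently $\xi\in[0,1]^l$ has density proportional to $\prod_{i<j}|\xi_i-\xi_j|^{2\gamma}\prod_ie^{-V(\xi_i)}$.

We first show that $\mathcal Q_l\to\Pi_M$ weakly, by a standard mean-field argument (cf. Messer & Spohn, 1982). With respect to $F_0^{\otimes l}$, the density of $\xi$ is proportional to

$$
\exp\Big\{\gamma\sum_{i\ne j}\log|\xi_i-\xi_j|-2M\sum_iU(\xi_i)\Big\}.
$$

By Jensen's inequality, its total integral is at least $\exp\{-l(MI+o(1))\}$, where $I=\int U\,\mathrm dF_0$. Now restrict the empirical distribution of $\xi$ to a closed set $\mathcal C$ that does not contain $F_0$. Truncate the logarithm from below, apply the Sanov–Varadhan upper bound, and remove the truncation by compactness. The exponential rate of the restricted integral is then at most

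$$
\sup_{P\in\mathcal C}\Big\{M\iint\log|x-x'|\,\mathrm dP\,\mathrm dP-2M\int U\,\mathrm dP-\mathrm{KL}(P,F_0)\Big\}\le-MI-\inf_{P\in\mathcal C}\mathrm{KL}(P,F_0)<-MI .
$$

Here we used that $P-F_0$ has nonnegative logarithmic energy. The empirical distribution thus tends to $F_0$ in probability. Given $\xi$, the random measure is $\mathcal D(\gamma\sum_i\delta_{\xi_i})$, and the DP is weakly continuous in its parameter. Hence $\mathcal Q_l\to\Pi_M$.

Suppose for a moment that $V$ is replaced by $0$. Killip & Nenciu (2004, Theorem 2 and Proposition 5.3) show that $\alpha_{2l-1}=-1$ and that $\alpha_0,\ldots,\alpha_{2l-2}$ are independent, with densities proportional to

$$
(1-\alpha_j^2)^{(l-1-j/2)\gamma}\quad(j\text{ even}),\qquad(1-\alpha_j)^{(l-(j+3)/2)\gamma+1}(1+\alpha_j)^{(l-(j+1)/2)\gamma-1}\quad(j\text{ odd}).
$$

In that case the tail of the $T$-point measure is independent of the first $k$ coefficients and has the $(T-d)$-point law.

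Restoring $V$ multiplies the joint density by $\exp\{-\sum_iV(\xi_i)\}$. Let $\xi'_i$ be the atoms of the tail. By (O6) and Cauchy interlacing, the counting functions of $\{\xi_i\}$ and of $\{x_i\}\cup\{\xi_i'\}$ differ by at most one. Therefore

$$
\Big|\sum_iV(\xi_i)-\sum_iV(x_i)-\sum_iV(\xi_i')\Big|\le C(1+M).
$$

The two bounds of the lemma thus hold under $\mathcal Q_T$, with $\mathcal Q_{T-d}$ as the law of the tail and with a density $g_T$ that tends to $g$ in $L_1$. The coefficients and the tail are continuous at every infinitely supported $F$. The bounds therefore pass to the limit. ■

**Lemma 4.** *Let $\epsilon\le M\le\sqrt N$. Under $\Pi_M$, the vector $(c_1(F),\ldots,c_k(F))$ has a density $\pi_k$, and there is a number $\Lambda=\Lambda(k,M,F_0)>0$ such that*

*(a) $\pi_k\le\Lambda e^{Ck}/\det G(F)$;*

*(b) $\pi_k\ge\Lambda e^{-Ck}$ at the coefficient vectors of densities $p\ge\frac12\min p_0$.*

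*Proof.* By (O3), the Jacobian of the map from $(\alpha_j)_{j<k}$ to $(c_j)_{1\le j\le k}$ is a constant multiple of $\det G/\Delta_k$. The product over odd $j$ in Lemma 3 lies between $4^{-d}\Delta_k$ and $4^d/\Delta_k$, and $\prod_if_0(x_i)=e^{O(k)}$. Up to a constant, the remaining factor of $g$ is $e^{MX}$, where

$$
X=\log\Delta_k-\int\log L^2\,\mathrm dF_0 .
$$

Recall that $M\le k$ and $\det G\le1$. It therefore suffices to show that $X\le C$ always, and that $\Delta_k\ge c$ and $X\ge-C$ in case (b).

By (O5) and $\Delta_k\le\Delta_{k-1}$,

$$
X\le\int\log\frac{\Delta_{k-1}}{|\Phi_{k-1}|^2}\,\mathrm dF_0-2\int\log\Big|1+\frac{z\Phi_{k-1}}{\Phi^*_{k-1}}\Big|\,\mathrm dF_0 .
$$

The $\sigma$-density of $F_0$ is bounded. The first term is thus at most $C$ by Jensen's inequality and (O2). The second is at most $C$ because $z\Phi_{k-1}/\Phi_{k-1}^*$ preserves $\sigma$.

In case (b), (O2) gives $\Delta_k\ge c$. Moreover, $L$ has the smallest $L_2(p)$ norm among polynomials of degree $d$ with leading coefficient $4^d$. The Chebyshev polynomial $2\cos(d\,t)$ is one of these. Hence $\int L^2\mathrm dF_0\lesssim\int L^2p\le4$, and Jensen's inequality gives $X\ge-C$. ■

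### A.4. Prior mass for small $M$

For a signed measure $\mu$, let

$$
\|\mu\|_{(m)}=\Big\{\sum_{j\le m}c_j(\mu)^2\Big\}^{1/2}=\sup\Big\{\int Q\,\mathrm d\mu:\ \deg Q\le m,\ \|Q\|_2\le1\Big\}.
$$

For $R>0$, define

$$
\mathcal A_R=\Big\{F:\ \sum_{j\le k}\lambda_j^2\,c_j(F-P_0)^2\le R^2\delta_n^2\Big\}.
$$

Membership in $\mathcal A_R$ depends only on $\alpha_0,\ldots,\alpha_{k-1}$.

We next construct a weight that makes $P_0$ nearly uniform on the circle. The function $1/\max(w_0,1/\log n)$ has Lipschitz constant $O(\log^2n)$. By Jackson's theorem, it is uniformly within $O(\log^{-2}n)$ of an even trigonometric polynomial $\psi$ of degree at most $J=\lceil\log^4n\rceil$. Then

$$
c\le\psi\lesssim\log n,\qquad\psi w_0\le2,\qquad\int\psi\,\mathrm d\sigma\lesssim e^\omega,\qquad\int|\psi w_0-1|\,\mathrm d\sigma\lesssim\frac1{\log n}.
$$

Put $\beta=e^\omega=\log\log n$. For an even function $h$, Hölder's inequality gives

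$$
\|\psi h\|_2^2\lesssim\int\psi h^2\,\mathrm d\sigma\le\Big(\int\psi\,\mathrm d\sigma\Big)^{1-1/\beta}\|\psi\|_\infty^{1/\beta}\|h\|^2_{L_{2\beta}(\sigma)}\lesssim\beta\,\|h\|_{L_{2\beta}(\sigma)}^2 .\tag{12}
$$

We also use M. Riesz's theorem: the projection onto nonnegative frequencies has norm $O(q)$ on $L_q(\sigma)$ for $q\ge2$.

Given $F$, put $Z=\int\psi\,\mathrm dF$ and $\nu=\psi F/Z$. Write

$$
Y=Y_\nu,\qquad u=u_\nu=\sum_{l\ge1}u_lz^l,\qquad u^{[m]}=\sum_{l\le m}u_lz^l,\qquad\mathcal E(m)=\sum_{l\le m}u_l^2\le1 .
$$

All these Taylor coefficients are real. For a power series $a$ and a polynomial $b$, let $(a,b)=\sum_la_lb_l$.

**Lemma 5.** *Let $e^\omega\le R\le\log^2n$ and $F\in\mathcal A_R$. Then $Z=1+O(1/\log n)$, and*

*(a) $\sum_{m\le k}\mathcal E(m)\lesssim W\log R$;*

*(b) $G(F)\ge c\,G(P_0)$ as quadratic forms on a subspace of codimension at most $CW\log R$.*

*Proof.* For $m\le k$ we have $\|F-P_0\|_{(m)}\le R\delta_n/\lambda_m$. With $m=J$, this gives the claim about $Z$.

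(a) Let $Q$ be the projection of $(1-\bar u)u^{[m]}$ onto nonnegative frequencies. It is a polynomial of degree at most $m$, with

$$
\|Q\|_{L_2(\sigma)}\le2\mathcal E(m)^{1/2},\qquad\|Q\|_{L_{2\beta}(\sigma)}\lesssim\beta^2.
$$

The identity $u=(1-u)(Y-1)$ gives

$$
\mathcal E(m)=(Y-1,Q)=\int\operatorname{Re}Q\,\mathrm d(\nu-\sigma)=\int\operatorname{Re}Q\,\Big(\frac{\psi w_0}{Z}-1\Big)\mathrm d\sigma+\frac1Z\int\psi\operatorname{Re}Q\,\mathrm d(F-P_0).
$$

The first term is at most $C\{\mathcal E(m)/\log n\}^{1/2}$. By (12), the second is at most $Ce^{3\omega}\|F-P_0\|_{(m+J)}$. For $m\le k-J$, (11) now yields

$$
\mathcal E(m)\lesssim\frac1{\log n}+R^4e^{-c(k-J-m)/W}.
$$

Sum over $m$, using $\mathcal E(m)\le1$ for the last $J+CW\log R$ terms.

(b) Let $\mathsf U$ be the matrix of multiplication by $u$ on polynomials modulo $z^{k+1}$. Then $\|\mathsf U\|\le1$ and $\operatorname{tr}\mathsf{UU}^*=\sum_{m\le k}\mathcal E(m)$. Moreover,

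$$
G(\nu)=(I-\mathsf U)^{-1}+(I-\mathsf U^*)^{-1}-I=(I-\mathsf U)^{-1}(I-\mathsf{UU}^*)(I-\mathsf U^*)^{-1}.
$$

Hence $G(\nu)\ge I/8$ on a subspace of codimension at most $2\operatorname{tr}\mathsf{UU}^*$. By the Fejér–Riesz theorem, $\psi=|S|^2$ for a polynomial $S$ of degree at most $J$. For every $P$ in the subspace with $\deg P\le k-J$,

$$
\int|SP|^2\mathrm dF=Z\int|P|^2\mathrm d\nu\ge\frac Z8\int|P|^2\mathrm d\sigma\ge c\int|SP|^2\mathrm dP_0 .
$$

The products $SP$ form the required subspace. ■

The next lemma is the central estimate. The logarithm of the prior mass of a small ball can be of order $K\log n$, but we need to compare two such masses much more precisely.

**Lemma 6.** *There is a constant $A\ge1$ such that the set $\mathcal B=\{F:\|q_F-q_0\|\le A\delta_n\}$ satisfies*

$$
\Pi_M(\mathcal A_R)\le e^{CK\log R}\,\Pi_M(\mathcal B)\qquad(\epsilon\le M\le\sqrt N,\ \ e^\omega\le R\le\log^2n).
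$$

*Proof.* Let $\mathcal V$ be the volume of the ellipsoid $\{a\in\mathbb R^k:\sum_j\lambda_j^2a_j^2\le\delta_n^2\}$. We show that

$$
\Pi_M(\mathcal B)\ge\Lambda\mathcal Ve^{-CK},\qquad\Pi_M(\mathcal A_R)\le\Lambda\mathcal Ve^{CK\log R}.\tag{13}
$$

*Lower bound.* Let $\mathcal S$ be the set of $a\in\mathbb R^k$ such that $|a_j|\le\delta_n/(\lambda_j\sqrt k)$ for all $j$ and $\|\sum_ja_j\phi_j\|_\infty\le\frac12\min p_0$. To bound its volume, take the $a_j$ independent and centred normal, with standard deviations $\delta_n/(\lambda_j\sqrt k)\le k^{-1/2}$. Bernstein's bound $\phi_j^2\lesssim1/|\sin t|$ shows that $\sum_ja_j\phi_j$ has variance $O(1/|\sin t|)$. Its supremum is at most $\sqrt2$ times its maximum over the $2k$ Chebyshev nodes $t_i=(2i-1)\pi/(4k)$.

By Šidák's (1967) inequality, an intersection of symmetric slabs has Gaussian probability at least the product of their probabilities. Thus

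$$
\Pr(a\in\mathcal S)\ge e^{-Ck}\prod_i(\sin t_i)^{1/2}\ge e^{-Ck}.
$$

The normal density is at most $e^{Ck}/\mathcal V$, so $\mathcal S$ has volume at least $\mathcal Ve^{-Ck}$. By Lemma 4(b), the event $(c_j(F-P_0))_{1\le j\le k}\in\mathcal S$ has prior probability at least $\Lambda\mathcal Ve^{-Ck}$.

We claim that this event is contained in $\mathcal B$. On it, $F$ shares its first $k$ moments with a bounded density. Let $I_l\subset[0,1]$ correspond to $t\in[(l-1)\pi/k,\,l\pi/k]$, for $l=1,\ldots,k$. Sum the two Jackson kernels $\{\sin(d\tau/2)/(d\sin(\tau/2))\}^4$ with $\tau=t\pm l\pi/k$. The result is a nonnegative polynomial in $x$ of degree at most $k$. It is at least $c$ on $I_l$, and its integral over $[0,1]$ is $O(|I_l|)$. Hence $F(I_l)\lesssim|I_l|$.

For $\deg Q\le2k$, it follows that

$$
\int|Q|\,\mathrm dF\lesssim\sum_l|I_l|\sup_{I_l}|Q|\lesssim\int_0^1|Q|+\int_0^1\Big\{\frac{\sqrt{x(1-x)}}k+\frac1{k^2}\Big\}|Q'|\lesssim\|Q\|_2,
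$$

by the Bernstein and Markov inequalities in $L_2$. So $\|F-P_0\|_{(2k)}\lesssim1$. Split the expansion of $\|q_F-q_0\|^2$ given by (2) at $k$ and $2k$. The three parts are at most $\delta_n^2$, $C\lambda_k^2$ and

$$
4\sum_{j>2k}(2j+1)\lambda_j^2\le N\delta_n^{8+o(1)}\le\delta_n^2,
$$

respectively. This proves the claim and the first inequality in (13).

*Upper bound.* Lemma 4(a) gives

$$
\int_{\mathcal A_{R+1}}\det G(F)\,\mathrm d\Pi_M\le\Lambda e^{Ck}(R+1)^k\mathcal V.\tag{14}
$$

The determinant may be very small on $\mathcal A_R$, so we enlarge it by adding a few atoms.

Let $e_j(G)$ be the $j$th elementary symmetric function of the eigenvalues of $G$. Let $b=\lceil CW\log R\rceil$ bound the codimension in Lemma 5(b). By (O2), $\det G(P_0)\ge e^{-Ck}$, and also $\|G(P_0)\|\le\max w_0$. Lemma 5(b) and interlacing therefore give

$$
e_{k+1-b}(G(F))\ge e^{-Ck}\qquad(F\in\mathcal A_R).\tag{15}
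$$

Put $F^+=(1-w)F+w\delta_x$, with independent $x\sim F_0$ and $w$ uniform on $[n^{-3},2n^{-3}]$. If $w$ were $\text{Beta}(1,M)$, this operation would preserve $\Pi_M$ (Sethuraman, 1994). Comparing the two densities of $w$ gives

$$
E\Psi(F^+)\le n^4E\Psi(F)\qquad(F\sim\Pi_M,\ \Psi\ge0).\tag{16}
$$

Next, $G(F^+)\ge(1-w)G(F)+wvv^*/2$. Here $v=(1,z,\ldots,z^k)^\top$, and $z$ is chosen at random from the two points of the circle corresponding to $x$. We have $Evv^*=G(F_0)\ge(c/k)I$, because $|P|^2\le(k+1)\int|P|^2\mathrm d\sigma$ for $\deg P\le k$. If $G\ge0$ has unit eigenvectors $v_i$, then

$$
e_{j+1}(G+\tau vv^*)=e_{j+1}(G)+\tau\sum_i|v_i^*v|^2e_j^{(i)},
$$

where $e_j^{(i)}$ is computed without the $i$th eigenvalue. Since $\sum_ie_j^{(i)}=(k+1-j)e_j(G)$, we obtain

$$
E\{e_{j+1}(G(F^+))\mid F\}\ge n^{-5}e_j(G(F))\qquad(j\le k).\tag{17}
$$

Apply the operation $b$ times. This moves $q_F$ by $O(bn^{-3}\sqrt N)\le\delta_n$, so it maps $\mathcal A_R$ into $\mathcal A_{R+1}$. As $e_{k+1}=\det$, (14)–(17) give

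$$
n^{-5b}e^{-Ck}\,\Pi_M(\mathcal A_R)\le n^{4b}\Lambda e^{Ck}(R+1)^k\mathcal V .
$$

Finally $b\log n\lesssim K\log R$, which proves the second inequality in (13). ■

### A.5. Proof of Theorem 1

Let $\Pi$ be the prior of $F$, a mixture of the $\Pi_M$, and let $\Pi^*$ be the posterior. The prior mass bounds above are uniform in $M$, so they also hold for $\Pi$. By Lemma 1, on $\Omega$ and for every set $\mathcal C$,

$$
\Pi^*(\mathcal C)\le\exp\Big\{CK-\frac n4\inf_{\mathcal C}H^2\Big\}\frac{\Pi(\mathcal C)}{\Pi(\mathcal B)}.\tag{18}
$$

*Step 1: contraction.* Lemma 2 gives $\Pi(\mathcal B)\ge e^{-CK\log n}$. By (18), $\Pi^*(H>\delta_n\log n)\le e^{-K}$. By (5), the set $\{H\le\delta_n\log n\}$ is contained in $\mathcal A_{C\log n}$. Lemma 6 and (18) then give

$$
\Pi^*(e^\omega\delta_n<H\le\delta_n\log n)\le\exp(CKe^\omega-Ke^{2\omega}/4)\le e^{-K}.
$$

This proves (d). Fix $R=Ce^\omega$. By (5), on $\Omega$,

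$$
\Pi^*(\|q_F-q_0\|>R\delta_n)\le2e^{-K}.\tag{19}
$$

In particular, $\bar q:=q_{\bar F}$ satisfies $\|\bar q-q_0\|\le(R+1)\delta_n$, and $\bar F\in\mathcal A_{R+1}$.

*Step 2: posterior draws are close to almost minimal quadrature rules.* Let $r=\lceil C_2W\omega\rceil$. Call a tail $F'$ *good* if its $r$ largest atoms have total mass at least $1-n^{-4}$. Under $\Pi_M$, the mass left after $r$ steps of stick breaking is $e^{-X/M}$, with $X\sim\text{Gamma}(r,1)$. A draw from $\Pi_M$ therefore fails to be good with probability at most

$$
(4M\log n)^r/r!\le(4eM\log n/r)^r\le e^{-cr\log n}.
$$

The last inequality is where $M\le N^{1/2-\epsilon}$ is needed. By Lemma 3, Lemma 6 and (18), on $\Omega$,

$$
\Pi^*(F\in\mathcal A_R,\ F'\text{ is not good})\le\exp(CK\omega-cr\log n)\le e^{-K}\tag{20}
$$

when $C_2$ is large enough.

Suppose that $F'$ is good, and let $F''$ be its normalized restriction to the $r$ largest atoms. Let $\tilde F$ have the same first $k$ Verblunsky coefficients as $F$, and tail $F''$. By (O1), $\tilde F$ has $k+2r$ atoms on the circle.

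Fix $z$ with $|z|=1-1/k$. Every function $Y_F$ satisfies $|Y_F(z)|\le k$ and $\operatorname{Re}Y_F(z)\ge1/2+1/(4k)$. Moreover, $|Y_{F'}(z)-Y_{F''}(z)|\le2kn^{-4}$. By (O4), one holomorphic self-map of the half-plane $\{\operatorname{Re}>1/2\}$ sends $Y_{F'}(z)$ to $Y_F(z)$ and $Y_{F''}(z)$ to $Y_{\tilde F}(z)$. Such a map does not increase hyperbolic distance, so $|Y_F(z)-Y_{\tilde F}(z)|\lesssim k^3n^{-4}$. By Cauchy's estimate, the same bound holds for the first $2k$ Fourier coefficients of $F-\tilde F$. Hence

$$
\|F-\tilde F\|_{(2k)}\lesssim k^5n^{-4}\le n^{-1}.\tag{21}
$$

*Step 3: the posterior freezes the coefficients slightly beyond $k$.* Put $m_1=k+\lceil W\omega^2\rceil$ and $m=m_1+J$. By (11),

$$
R\delta_n/\lambda_m\le e^{C\omega^2}=(\log n)^{o(1)}.\tag{22}
$$

We claim that

$$
E\Big[\mathbf 1_\Omega\int\|F-\bar F\|_{(m)}^2\,\mathrm d\Pi^*(F)\Big]\le(\log n)^{-1/2+o(1)}.\tag{23}
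$$

Draw one more observation $y_{n+1}$ from the true law. Let $\bar F^+$ be the posterior mean based on all $n+1$ observations, with the same prior. Put $\tilde\chi_j=\chi_j-\langle\chi_j,q_0\rangle$, and define

$$
\Theta=E\sum_{j=1}^m c_j(\bar F^+-P_0)\,\frac1{n+1}\sum_{i=1}^{n+1}\frac{\tilde\chi_j(y_i)}{\lambda_j}.
$$

We evaluate $\Theta$ in two ways. All the integrands are bounded by a power of $n$, so $\Omega^c$ contributes $O(n^{-1})$ to each expectation.

On $\Omega$ we have $\|q_0/\bar q-1\|_\infty\lesssim\sqrt NR\delta_n\le n^{-c}$. The new posterior has density $q_F(y_{n+1})/\bar q(y_{n+1})\lesssim N$ with respect to $\Pi^*$. By (19) and (22), $E\|\bar F^+-P_0\|_{(m)}^2\le(\log n)^{o(1)}$. Also, by (11),

$$
\frac1n\sum_{j\le m}\lambda_j^{-2}\lesssim\frac{W}{n\lambda_m^2}=\frac{\delta_n^2}{\lambda_m^2\log n}\le(\log n)^{-1+o(1)}.
$$

The Cauchy–Schwarz inequality gives $\Theta\le(\log n)^{-1/2+o(1)}$.

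For the second evaluation, use exchangeability to replace the average over $i$ by its last term. Let $\operatorname{Cov}$ denote covariance under $\Pi^*$. Bayes' formula gives

$$
c_j(\bar F^+)=c_j(\bar F)+\frac{\operatorname{Cov}\{c_j(F),q_F(y_{n+1})\}}{\bar q(y_{n+1})}.
$$

Averaging over $y_{n+1}$, we obtain

$$
\Theta=E\int\Big\langle\frac{q_0}{\bar q}\,g_F,\ q_F-\bar q\Big\rangle\mathrm d\Pi^*(F),\qquad g_F=\sum_{j=1}^m\frac{c_j(F-\bar F)}{\lambda_j}\,\tilde\chi_j .
$$

By (2), $\langle g_F,q_F-\bar q\rangle=\|F-\bar F\|^2_{(m)}$ and $\|g_F\|\lesssim\lambda_m^{-2}\|q_F-\bar q\|$. On $\Omega$, replacing $q_0/\bar q$ by $1$ therefore changes the inner integral by at most $Cn^{-c}R^2\delta_n^2/\lambda_m^2$. This is at most $n^{-c}(\log n)^{o(1)}$, and (23) follows.

*Step 4: proof of (a) and (b).* By (19), (20), (23) and Markov's inequality, with probability tending to one there exists an $F\in\mathcal A_R$ with a good tail such that

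$$
\|F-\bar F\|_{(m)}\le(\log n)^{-1/6}.\tag{24}
$$

Fix such an $F$. By (21), $\tilde F\in\mathcal A_{R+1}$. Form $Z,\nu,Y,u$ and $\mathcal E$ from $\tilde F$ as in Section A.4. The measure $\nu$ has $k+2r$ atoms, so $u$ is a Blaschke product of that degree. Thus $\sum_lu_l^2=1$, and the winding number formula gives

$$
k+2r=\sum_llu_l^2=\sum_{j\ge0}\{1-\mathcal E(j)\}.
$$

By Lemma 5(a), $\sum_{j>k}\{1-\mathcal E(j)\}\lesssim W\omega$. Since $\mathcal E$ is nondecreasing and $m_1-k\ge W\omega^2$,

$$
1-\mathcal E(m_1)\lesssim1/\omega .
$$

Let $P=u^{[m_1]}$. We have $Y=1+uY$ and $P(0)=0$, and the series $(u-P)Y$ has no terms of degree at most $m_1$. Therefore

$$
\int P\,\mathrm d\nu=(Y,P)=(PY,P),\qquad\int|P|^2\mathrm d\nu=2(PY,P)-\mathcal E(m_1).
$$

It follows that

$$
\int|1-P|^2\,\mathrm d\nu=1-\mathcal E(m_1)\lesssim1/\omega .
$$

The function $Q=\psi|1-P|^2$ is a nonnegative polynomial in $x$ of degree at most $m$, and $\int Q\,\mathrm d\tilde F\lesssim1/\omega$. By Riesz's theorem and (12), $\|Q\|_2\lesssim e^{3\omega}$. Now (21) and (24) transfer the bound to the posterior mean:

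$$
\int Q\,\mathrm d\bar F\lesssim1/\omega+e^{3\omega}(\log n)^{-1/6}\lesssim1/\omega .
$$

Let $S_n=\{x:|1-P|^2<\omega^{-1/2}\}$. Since $\psi\ge c$, we have $\bar F(S_n)\ge1-C\omega^{-1/2}$. On the other hand, $u$ preserves $\sigma$, so

$$
\sigma(S_n)\le\sigma\{|1-u|<2\omega^{-1/4}\}+\omega^{1/2}\int|u-P|^2\mathrm d\sigma\lesssim\omega^{-1/4}.
$$

The length of $S_n$ is at most $(\pi/2)\sigma(S_n)$. As a sublevel set of a polynomial of degree at most $m_1$, the set $S_n$ consists of at most $m_1/2+1=(1/2+o(1))K$ intervals. This proves (b). Part (a) follows from $\|\hat f-p_0\|_1\ge2\{\bar F(S_n)-P_0(S_n)\}$.

*Step 5: proof of (c).* On $\Omega$ we have $\bar F\in\mathcal A_{R+1}$. By Lemma 5(b), $G(\bar F)\ge cG(P_0)$ on a subspace of codimension $o(k)$. Since $w_0>0$ almost everywhere, Szegő's eigenvalue distribution theorem shows that all but $\eta k/2$ eigenvalues of $G(P_0)$ exceed a positive constant depending on $\eta$. Hence the eigenvalues of $G(\bar F)$ beyond the largest $(1-\eta)k$ have sum at least $c_\eta k$, for some $c_\eta>0$. Equivalently, $G(\bar F)$ is at trace-norm distance at least $c_\eta k$ from every matrix of rank at most $(1-\eta)k$.

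Suppose that $\bar F(S)>1-\zeta$ for a set $S$ as in (c). The total angular length of $S$ is $O(\zeta^{1/2})$. Split $S$ into at most $(1/2-\eta)K+C\zeta^{1/4}k$ intervals, each of angular length at most $\zeta^{1/4}/k$. Move the mass of each interval to one of its points, and discard the mass outside $S$.

For $v(t)=(e^{ijt})_{0\le j\le k}$, the matrix $v(t)v(t)^*$ has trace $k+1$ and is Lipschitz in $t$, in trace norm, with constant $O(k^2)$. The Gram matrix therefore changes by at most $C\zeta^{1/4}k$ in trace norm. Each remaining atom in $[0,1]$ contributes rank at most two, so the new matrix has rank at most $\{1-2\eta+C\zeta^{1/4}+o(1)\}k$. For small $\zeta$ this contradicts the trace-norm bound above, which proves (c). ■

Corollary 1 follows from Theorem 1(a) and from Theorem 2 with $s=1$.
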